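# Second-order optimality without function values: its exact complexity in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of approximate second-order points of a smooth function with a known coercivity bound, when a polynomial-time routine returns its derivatives but not its values. Cost is measured in the bit size of the data, including the accuracy. In every dimension $n\ge2$, this problem is complete for the class of search problems that can be solved by cross-examining an untrusted oracle which counts and minimizes counts. The planar problem is therefore as hard as that in arbitrary dimension. It is also hard for every search problem certified, in the same sense, by a fixed number of blocks of existential, universal and parity quantifiers. By contrast, the problem is solvable in polynomial time when $n=1$, and belongs to PLS in every dimension when function values are supplied.

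## 1 Introduction

What does a minimization algorithm lose if it cannot evaluate its objective? Gratton and Toint [7] showed that an objective-function-free optimization (OFFO) method can approach second-order optimality at the worst-case rate of standard trust-region methods. Optimal OFFO regularization methods followed [6]. Function values do reduce the number of evaluations in very small dimensions [4, 9, 16].

Function values also have a second role: they allow any two points to be compared. This makes the search for a second-order point a local search problem, in the class PLS of [10], and several versions of it are PLS-complete [9, 11, 12]. Derivatives only compare nearby points. The difference of $f$ between distant points is an integral, which at high accuracy is a sum of exponentially many terms.

The closest earlier result concerns first-order optimality. Finding an approximate KKT point in the unit square is complete for PPAD $\cap$ PLS when $f$ is supplied [5], and was recently shown to be PPAD-complete when only its gradient is [1]. Brouwer's theorem limits the difficulty of that problem, because it provides a first-order point without reference to $f$. It says nothing about curvature, and so gives no such limit at second order.

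We determine the complexity of the second-order problem, using a construction of Thapen [14]. It attaches a class of total search problems to an oracle and a set of axioms for that oracle. An NP oracle gives PLS in this way. We call MinCount the class given by an oracle which counts the inputs accepted by a circuit and minimizes such counts. Under the assumptions of Section 2, we prove the following.

- Second-order OFFO is MinCount-complete in every dimension $n\ge 2$ (Theorem 2.2).
- The planar problem is hard for the search classes arising from every fixed number of quantifier alternations, even when parity quantifiers are allowed (Theorem 5.1). The classes PLS and PPA each correspond to a single type of quantifier [14].

The main obstacle is planarity. Constructions such as those of [5, 9] draw valleys in the plane and, where two valleys cross, let the higher one drain into the lower one. Without function values, one cannot tell which valley is lower. Our crossing works without this knowledge, and its correctness rests on a quartic polynomial in the unknown difference of heights.

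Section 2 states the problem and the main theorem. Membership is proved in Section 3 and hardness in Section 4. Section 5 treats alternating quantifiers, and Section 6 concludes. Two analytic lemmas are proved in the appendix.

## 2 The OFFO problem and the MinCount class

### 2.1 Approximate second-order optimality

We consider the minimization of $f:\mathbb R^n\to\mathbb R$ under the following assumptions, where $L\ge1$ is an integer.

**AS.1:** $f$ is twice continuously differentiable.

**AS.2:** its gradient $g$ and its Hessian $H$ are Lipschitz continuous with constant $L$.

**AS.3:** $g(x)^Tx\ge\|x\|^2-L$ for all $x$.

AS.3 is stronger than the lower bound on $f$ used in [7]. It confines all critical points to a known ball.

An instance of $\mathrm{OFFO}_n$ consists of $L$ and a rational $\epsilon\in(0,1)$, both in binary, and a routine with a fixed polynomial time bound. The routine is promised to return the exact rational values of $g(x)$ and $H(x)$ at rational $x$, for some $f$ satisfying AS.1–AS.3. The task is to find a rational $x$ such that
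$$\|g(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}[H(x)]\ge-\epsilon. \tag{2.1}$$
The second-order measure $\phi^1_{f,2}(x)$ of [7] is then at most $\frac32\epsilon$. Conversely, $\|g(x)\|\le\epsilon$ and $\phi^1_{f,2}(x)\le\frac12\epsilon$ imply (2.1).

Throughout, *computable* means computable in time polynomial in the size of the instance. Computable integers may be exponentially large.

### 2.2 The MinCount class

Boolean circuits are written as strings. Fixing an input relabels its gate by a constant, without changing the length of the string. The result therefore does not depend on the order in which inputs are fixed. We write $C|v$ for $C$ with its first inputs fixed to the bits of $v$.

An *Inspector* puts two kinds of query to an *Adversary*, who may lie but must answer a repeated query consistently.

- The answer to $\mathrm{cnt}(C)$, for a circuit with $m$ inputs, is an integer in $[0,2^m]$. It is supposed to be the number of accepted inputs.
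- The answer to $\arg(C,\ell)$ is a string $v\in\{0,1\}^\ell$. It is supposed to minimize the count of $C|v$.

The axioms are as follows.

**(A1)** If $C$ has no inputs, then $\mathrm{cnt}(C)$ is its output.

**(A2)** If $C_0,C_1$ result from fixing one input of $C$ to $0,1$, then $\mathrm{cnt}(C)=\mathrm{cnt}(C_0)+\mathrm{cnt}(C_1)$.

**(A3)** If $v=\arg(C,\ell)$ and $w\in\{0,1\}^\ell$, then $\mathrm{cnt}(C|v)\le\mathrm{cnt}(C|w)$.

A *violation* is an instance of an axiom that fails for the answers received. An NP search problem belongs to **MinCount** if some polynomial-time Inspector, against every Adversary, outputs either a solution or a violation. Truthful answers contain no violation, so such a problem always has a solution. This is the construction of [14, Section 3], applied to (A1)–(A3). For a promise problem, the Inspector must succeed on all instances satisfying the promise.

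We say that a statement about the answers is *enforceable* if, whenever it fails, the Inspector can produce a violation in polynomial time.

Counts give access to sums. Let $T$ be a computable integer function on $\{0,1\}^m$ with $|T|\le2^b$. Consider the circuit accepting $(u,w)$ when the $(b+2)$-bit number $w$ is less than $T(u)+2^b$. A *block* is a set of all indices $u$ with a given prefix. Fixing this prefix, asking for the count and subtracting the known offset gives the *announced sum* of $T$ over the block. We write $\langle T\rangle$ for the announced sum over all indices.

**Lemma 2.1.** *Suppose that $\sum_i\lambda_iT_i(u)\le a(u)$ for all $u$, where the $\lambda_i$, the $T_i$ and the block sums of $a$ are computable. Then $\sum_i\lambda_i\langle T_i\rangle\le\sum_ua(u)$ is enforceable.*

**Proof.** If the inequality between announced sums fails on a block, then either (A2) is violated or it fails on one half of the block. Bisection thus leads to a single $u$ at which some $T_i(u)$ is announced incorrectly. For this $u$, the true counts over all blocks of $w$ are known. A second bisection follows a wrong count until (A1) or (A2) is violated. $\square$

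We can now state the main result.

**Theorem 2.2.**

1. *$\mathrm{OFFO}_n$ belongs to MinCount, even if $n$ is given in unary as part of the instance.*
2. *For every fixed $n\ge2$, every problem in MinCount reduces in polynomial time to $\mathrm{OFFO}_n$. All instances produced satisfy the promise. For any fixed $p\ge2$, they may be chosen with $f\in C^{p+1}$ and with all derivatives of orders $1,\dots,p$ exactly computable.*
3. *$\mathrm{OFFO}_1$ is solvable in polynomial time. If the routine also returns $f(x)$, the problem belongs to PLS in every dimension.*

Comments:

1. Parts 1 and 2 reduce the problem in arbitrary dimension to the planar one.
2. The hard instances have exponentially large $L/\epsilon$. There is thus no conflict with the evaluation bounds of [6, 7].
3. A descent method certified by a computable integer-valued merit function, on any space of states of polynomial length, would place $\mathrm{OFFO}_2$ in PLS. No such substitute for $f$ exists unless MinCount $=$ PLS.

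## 3 An Inspector for second-order optimality

Set $\varrho=2L+1$. Lemma A.1 provides a computable $\gamma>0$ and a grid $\mathcal X$ in the ball $\|x\|\le\varrho$ with the following property. At any $x\in\mathcal X$ where (2.1) fails, one can compute a step $s$ and a cubic polynomial $m$ such that $\|s\|\le1$, $x+s\in\mathcal X$, $m(0)=0$, $m(1)\le-\gamma$ and
$$f(x+\beta s)-f(x+\alpha s)\le m(\beta)-m(\alpha)\qquad(0\le\alpha\le\beta\le1). \tag{3.1}$$

Choose a power of two $\nu>7L\varrho^3/\gamma$ and let $\delta=L\varrho^3/\nu^3$. By AS.2, the trapezoidal value $\tau(a,b)=\frac12(g(a)+g(b))^T(b-a)$ is within $\delta$ of $f(b)-f(a)$ whenever $\|b-a\|\le\varrho/\nu$. For $\|y\|\le\varrho$, define
$$T_y(k)=\Big\lfloor \delta^{-1}\,\tau\Big(\frac k\nu y,\frac{k+1}\nu y\Big)\Big\rfloor\qquad(0\le k<\nu).$$

> **Algorithm 3.1: the Inspector**
>
> **Step 1.** Encode the points of $\mathcal X$ by strings, reading unused strings as the origin. Use an arg query to obtain $x\in\mathcal X$ that supposedly minimizes $\sum_kT_x(k)$.
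>
> **Step 2.** If $x$ satisfies (2.1), output $x$. Otherwise compute the step $s$.
>
> **Step 3.** Enforce $\langle T_{x+s}\rangle<\langle T_x\rangle$. If this inequality holds, output it as a violation of (A3).

**Proof of Theorem 2.2, parts 1 and 3.** For part 1, we must show that the inequality in Step 3 is enforceable. Let $y=x+\frac i\nu s$ and $y'=x+\frac{i+1}\nu s$, and set $\rho_k=\tau(ky/\nu,ky'/\nu)$. The increments of $f$ around a quadrilateral sum to zero. Accounting for four quadrature errors and two roundings gives
$$\delta\big(T_{y'}(k)-T_y(k)\big)\le\rho_{k+1}-\rho_k+6\delta.$$
The right-hand side has computable block sums. Moreover, $\rho_0=0$ and $\rho_\nu\le f(y')-f(y)+\delta$. By Lemma 2.1 and (3.1), the Inspector can enforce
$$\delta\big(\langle T_{y'}\rangle-\langle T_y\rangle\big)\le m\Big(\frac{i+1}\nu\Big)-m\Big(\frac i\nu\Big)+7\delta\nu \tag{3.2}$$
for any given $i$. The sum of these inequalities is
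$$\delta\big(\langle T_{x+s}\rangle-\langle T_x\rangle\big)\le m(1)+7\delta\nu^2<0.$$
If this fails, bisection on $i$ finds a failure of (3.2), because both sides telescope. This proves part 1.

If $f$ is available, the move $x\mapsto x+s$ decreases the computable integer $\lfloor f(x)/\gamma\rfloor$, which gives membership in PLS.

If $n=1$, AS.3 gives $g(-\varrho)<0<g(\varrho)$. Bisection finds $a<b$ with $g(a)\le0\le g(b)$ and $b-a\le\epsilon/L$. The Hessian is nonnegative somewhere in $[a,b]$, so $a$ satisfies (2.1) by AS.2. $\square$

## 4 Hardness in the plane

Fix an instance of a problem in MinCount, together with its Inspector. We first turn the game into a descent on a graph whose heights are exponentially long sums. We then draw this graph in the plane, refine it so that each step changes only a few summands, and finally build $f$. In this section, *bounded* means bounded by an absolute constant.

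### 4.1 Forms and networks

Introduce a variable $X_a$ for each string $a$ no longer than the Inspector's running time. Its *value* is the output of $a$ if $a$ is a circuit without inputs, and zero otherwise. For a circuit $C$, let $P_C$ be the sum of the variables $X_{C|u}$ over all complete assignments $u$. In the notation of (A2),
$$P_C=P_{C_0}+P_{C_1} \tag{4.1}$$
is an identity of polynomials.

All polynomials in the $X_a$ used below have degree at most an absolute constant. List the monomials up to this degree in a computable way, and let $J$ be their number.

A *form* is such a polynomial with computable integer coefficients. Its $j$-th *term* is its $j$-th coefficient times the value of the $j$-th monomial. Its *value* is the sum of its terms. Each term is computable, but the value need not be.

A *majorant* of a form is a multiple $B$ of $J$ such that all coefficients have modulus at most $B/J$. Sums and products of forms are forms, since a monomial has a bounded number of factorizations. Sums and products of majorants are majorants for them.

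We write $\Phi\doteq\Phi'$ if two forms become equal when a bounded number of specified variables are replaced by their values.

A pair of forms $(R_0,R_1)$ is a *dichotomy* if we are given a bounded number of forms $Z=(Z_1,\dots,Z_k)$, with majorants $B_1,\dots,B_k$, and integer polynomials $r_0,r_1$ of bounded degree, such that
$$R_i\doteq r_i(Z)\quad(i=0,1),\qquad \min[r_0(t),r_1(t)]<0\ \text{ for all }t\in\mathbb Z^k\text{ with }|t_j|\le B_j .$$
One of $R_0,R_1$ then has a negative value. We shall use the following property.

**(S)** If $(Q,R)$ is a dichotomy and $\Lambda$ is a positive integer, then $(Q,\Lambda R+G)$ is a dichotomy whenever $G$ is a constant less than $\Lambda$ or a form with a majorant less than $\Lambda$.

In the second case, it suffices to add $G$ to the list $Z$.

A *network* is a computable set of nodes with a known element, each node $v$ carrying a form $\Phi_v$. A node is either *terminal*, or has successors $v_1,\dots,v_r$ and forms $Q_1,\dots,Q_r$ such that
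$$Q_1+\dots+Q_r=0\quad\text{and each }(Q_i,\ \Phi_{v_i}-\Phi_v)\text{ is a dichotomy.} \tag{4.2}$$
Here $1\le r\le6$, successors may be repeated, and all data are computable from $v$. Some $Q_i$ has a nonnegative value, so every nonterminal node has a successor of lower value. A network is *planar* if its nodes are points of $\mathbb Z^2$ and successors are lattice neighbours.

**Lemma 4.1.** *There is a network with nodes $0,\dots,V-1$ and at most three successors per node, in which every terminal node yields a solution of the given instance.*

**Proof.** We first let the Inspector accept arbitrary count answers in $[-J,J]$. If the answer for a circuit with $m$ inputs lies outside $[0,2^m]$, she queries the two restrictions of one input. Either (A2) fails or one of these answers is again out of range, so she eventually finds a violation. This requires no longer circuits.

Suppose that she makes at most $k$ queries, none repeated. The nodes are the vectors $y\in\{-J,\dots,J\}^k$, numbered lexicographically. The entry $y_i$ is used as the answer to the $i$-th query, and is read modulo $2^\ell$ for a query $\arg(C,\ell)$. Define
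$$S_i=\begin{cases}(y_i-P_C)^2&\text{if the $i$-th query is }\mathrm{cnt}(C),\\ P_{C|v}&\text{if it is $\arg(C,\ell)$ and is answered by }v,\\ 0&\text{if she has already stopped.}\end{cases}$$
Let $B$ be a common majorant of these forms. Set $W=2B+1$ and $\Phi_y=\sum_iW^{k-i}S_i$. Changing $y_i$ leaves $S_1,\dots,S_{i-1}$ and the $i$-th query unchanged. It therefore changes $\Phi_y$ by
$$W^{k-i}(S_i'-S_i)+G,$$
where $G$ has majorant $W^{k-i}-1$. By (S), it suffices to verify (4.2) with $S_i'-S_i$ in place of this difference.

A node is terminal if the Inspector outputs a solution. Otherwise she outputs a violation.

If (A1) is violated, the only successor corrects the wrong answer. Then $S_i'-S_i\doteq-c$ for a positive integer $c$, and we take $Q_1=0$.

If (A2) is violated, let $t_1\ne t_2+t_3$ be the answers and $P_1=P_2+P_3$ the corresponding forms, as in (4.1). Set
$$\sigma_1=-\sigma_2=-\sigma_3=\operatorname{sign}(t_1-t_2-t_3),\qquad D_j=\sigma_j(t_j-P_j).$$
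The $j$-th successor replaces $t_j$ by $t_j-\sigma_j$, which changes the associated $S_i$ by $1-2D_j$.

If (A3) is violated, let $t_1=\mathrm{cnt}(C|v)>t_2=\mathrm{cnt}(C|w)$. Set
$$D_1=t_1-P_{C|v},\qquad D_2=P_{C|w}-t_2,\qquad D_3=P_{C|v}-P_{C|w}.$$
The three successors respectively decrease $t_1$ by one, increase $t_2$ by one, and replace $v$ by $w$. The associated changes are $1-2D_1$, $1-2D_2$ and $-D_3$.

In both cases, $D_1+D_2+D_3$ is a positive integer $c$, so the forms $Q_j=3D_j-c$ sum to zero. Take the relevant $P_C$, with majorant $J$, as the list $Z$. For any integer values of these, either $D_j\le0$ and $Q_j<0$, or $D_j\ge1$ and the $j$-th change is negative.

Finally, if a modified answer would leave $[-J,J]$, then $D_j\le0$ throughout the allowed range. We then use the node itself as its $j$-th successor. $\square$

### 4.2 Removing the crossings

The next lemma allows a node to choose its successor according to the value of one form.

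**Lemma 4.2.** *Let $D$ have majorant $b$, and partition the integers of $[-b,b]$ into consecutive nonempty intervals $I_1,\dots,I_r$, with $r\le6$. Suppose that $\Phi_{v_i}-\Phi_v$ is a known integer polynomial of bounded degree in $D$ which is negative on $I_i$. Then (4.2) holds for suitable $Q_i$.*

**Proof.** For $1\le i<r$, let $\ell_i(t)=2t-2\max I_i-1$. Let $\Pi=\prod_i\ell_i^2$ and
$$q_i=\Pi\cdot\Big(\frac1{\ell_{i-1}}-\frac1{\ell_i}\Big),\qquad\text{with the convention }\frac1{\ell_0}=\frac1{\ell_r}=0.$$
These integer polynomials sum to zero. For $1<i<r$, the second factor is a negative constant divided by $\ell_{i-1}\ell_i$, so $q_i$ is negative outside $I_i$. The same conclusion is immediate for $i=1$ and $i=r$. Take $Q_i=q_i(D)$. $\square$

**Lemma 4.3.** *There is a planar network in which every terminal node yields a solution of the given instance.*

**Proof.** *A drawing with crossings.* Place node $v$ of Lemma 4.1 at $(-2,4v+2)$, and connect the nodes by directed lattice paths, called wires.

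- The $i$-th outgoing wire of $v$ runs east along row $4v+i$ until it joins column $v_i$.
- Column $v$ occupies rows $0,\dots,4V-1$ and is directed towards $(v,4v)$.
- From that point, a wire runs west to $(-3,4v)$, north for two steps, and east into node $v$.

Multiply the forms of the nodes by an integer larger than all distances along wires. Give each wire point the form of the node to which it leads, plus its distance to that node. Each step along a wire then decreases the form by one, and (S) preserves (4.2) at the original nodes.

At a crossing, let $\Phi$ and $\Phi'$ be the forms of the row wire and the column wire, and set $D=\Phi-\Phi'$. Let $b\ge1$ be a common majorant of all these differences, and set
$$\omega=17b^2,\qquad\Lambda=3\omega.$$

Dilate the drawing by the factor $2b+4$. An original point with form $\Psi$ now gets the form $\Lambda\Psi$. The new points on an arc leading to it get $\Lambda\Psi+\omega+u$, where $u$ is the number of steps remaining on that arc. We shall always have $u\le 3b+4\le\omega$, so (4.2) continues to hold away from crossings.

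*The replacement for a crossing.* After reflections, assume that the row wire runs east and the column wire runs south. Use local coordinates in which the crossing is at $(0,-1)$, and insert the following array. Arrays belonging to different crossings are disjoint.

```
                    column wire in
                          |
              (-1,0)    (0,0)   ...  (b,0)
row wire in - (-1,-1)   (0,-1)  ...  (b,-1)    (b+1,-1) - row wire out
                 :        :   interior  :          :
              (-1,-b)   (0,-b)  ...  (b,-b)    (b+1,-b)
                       (0,-b-1) ... (b,-b-1)
                          |
                    column wire out
```

The east column is directed north and is part of the outgoing row arc. The south row is directed west and is part of the outgoing column arc. The next original points on these wires had forms $\Phi-1$ and $\Phi'-1$. Hence the forms on the east column and the south row are, respectively, $\Lambda\Phi$ and $\Lambda\Phi'$ minus a constant that is at least $\omega$.

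The west column and the north row make up a chain. Label its points by
$$\kappa=2j\ \text{ at }(-1,j),\ j<0;\qquad \kappa=-1\ \text{ at }(-1,0);\qquad\kappa=2i\ \text{ at }(i,0),\ i\ge0.$$
Points of the first kind get the form $\Lambda\Phi+(2D-\kappa)^2$. The other chain points get $\Lambda\Phi'+(2D-\kappa)^2$.

An interior point $(i,j)$, where $0\le i\le b$ and $-b\le j\le-1$, gets $\Lambda\Phi'+p_{ij}(D)$, with
$$p_{ij}(t)=\Big\lceil\frac{\Lambda j}{j-i}\Big\rceil(t-i)-4b(i-j)+M(t-i)^2(t-j)^2. \tag{4.3}$$

Every form in the array is thus $\Lambda\Phi'$ plus a known polynomial in $D$. Choose $M$ to exceed twice the modulus on $[-b,b]$ of each of these polynomials, the term containing $M$ being omitted. We now exhibit a lower neighbour for every integer value $t\in[-b,b]$ of $D$.

*Incoming arcs.* These descend into the chain, because $(2t-\kappa)^2\le16b^2<\omega$.

*Chain points with $\kappa\ne2t$.* Move along the chain towards the label $2t$. The square decreases. The other part of the form changes only between $(-1,-1)$ and $(-1,0)$, where it changes by $-\Lambda|t|\le0$.

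*Points in row $j=t<0$.* The chain point has value $\Lambda j$ relative to $\Lambda\Phi'$, and
$$\Lambda j-4b(i-j)-2b<p_{ij}(j)\le\Lambda j-4b(i-j).$$
Moving east therefore descends from the chain through the interior. The last step, into the east column, descends because $8b^2+2b<\omega$.

*Points in column $i=t\ge0$.* The chain point has relative value $0$, and $p_{ij}(i)=-4b(i-j)$. Moving south descends, including the last step into the south row.

*Other interior points.* If $t<0$ and $t\ne j$, move west. If $t\ge0$ and $t\ne i$, move north. In both cases the last term of (4.3) is at least $M$. It decreases by at least $M$, or disappears on reaching the chain. The move descends by the choice of $M$.

At each point these rules divide $[-b,b]$ into at most six intervals, so Lemma 4.2 applies. No terminal node has been added. $\square$

### 4.3 Replacing comparisons by tracks

In a network, we do not know which successor is lower. We now remove this uncertainty.

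A *track* is a directed lattice path whose points carry forms, such that each step changes a bounded number of coefficients, at computable positions, and does not increase the value. Tracks may begin anywhere and may merge. They may neither split nor cross. We use three elementary constructions.

**(T1) Substitution.** If $\Phi\doteq\Phi'$, a horizontal track of $J$ steps leads from $\Phi$ to $\Phi'$. Group the monomials according to what remains after deleting the substituted variables. Each group has bounded size, and has the same total value in both forms. Switch the coefficients one group at a time.

**(T2) Domination.** If $B$ is a majorant of $G$ and $c\ge B$, a horizontal track of $J+1$ steps leads from $\Phi+G+c$ to $\Phi$. Its $j$-th step removes the $j$-th monomial of $G$ together with the constant $B/J$. Its last step removes $c-B$.

**(T3) Sweeps.** Let $Z$ have majorant $B$ and terms $z_1,\dots,z_J$. Let $Z^{(l)}$ be the part of $Z$ made of its first $l$ monomials. If $\psi$ is a quadratic polynomial with forms as coefficients, then
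$$\psi\big(t-Z^{(l-1)}\big)\doteq\psi\big(t+z_l-Z^{(l)}\big).$$
Take parallel tracks indexed by an integer counter $t$. At stage $l$, apply (T1) on each track and add $z_l$ to each counter. Then begin new tracks, so that all counters with $|t|\le lB/J$ are present.

This *forward sweep* starts with one track carrying $\psi(0)$, and ends with tracks carrying $\psi(t-Z)$ for $|t|\le B$. Using the stages in reverse order, and again widening the range of counters by $B/J$ on each side at each stage, gives a *backward sweep*. It starts with one track carrying $\psi(t-Z)$, and ends with tracks carrying $\psi(e)$ for the integers $e$ with $|e-t|\le B$.

A similar use of counters and quadratic expressions appears in the semialgebraic proofs for knapsack of Grigoriev, Hirsch and Pasechnik [8].

**Lemma 4.4.** *Let $(R_0,R_1)$ be a dichotomy and $\Phi$ a form. There is a computable family of tracks in a rectangle, with one entrance carrying $\Phi$ and two exits carrying $\Phi+R_0+1$ and $\Phi+R_1+1$. Every point other than an exit has a successor, and a computable nonnegative integer rank decreases at each step.*

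**Proof.** By adding (T1) at the exits, we may assume that $R_i=r_i(Z_1,\dots,Z_k)$. Set $Z_0=R_1$, and let $M$ be a multiple of $J$ to be chosen.

Sweep $Z_0$ forwards with $\psi(E)=\Phi+ME^2$. On each resulting track, sweep $Z_1$ in the same way, and continue up to $Z_k$. The track with counters $t_0$ and $t=(t_1,\dots,t_k)$ then carries
$$\Phi+M\sum_{j=0}^kE_j^2,\qquad E_j=t_j-Z_j. \tag{4.4}$$
Assign it to exit $i=1$ if $t_0<0$, and to exit $i=0$ otherwise. We claim that
$$-R_i-1=\sum_{j=0}^kE_jG_j+G+c, \tag{4.5}$$
where the $G_j$ and $G$ are forms independent of $M$, and $c$ is an integer at least as large as a majorant of $G$.

For any integer polynomial $r$, replacing its arguments one at a time expresses $r(t)-r(Z)$ as a combination of $E_1,\dots,E_k$ with forms as coefficients. There are two cases.

- If $t_0=r_1(t)$, the dichotomy gives $r_i(t)<0$. Then (4.5) holds with $G=0$ and $c=-r_i(t)-1$.
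- Otherwise, $\theta=t_0-r_1(t)=E_0-(r_1(t)-r_1(Z))$ is a nonzero integer which is a combination of the $E_j$. Take $G=-R_i-1$, with majorant $B$, and $c=B\theta^2$. Since $-c$ is a combination of the $E_j$, (4.5) follows.

Choose $M$ to be a common majorant of all the $G_j$. By (4.5), the form (4.4) equals
$$(\Phi+R_i+1)+\sum_{j=0}^k\big(ME_j^2+E_jG_j\big)+(G+c).$$
A backward sweep of $Z_j$ replaces the $j$-th summand by $Me^2+eG_j$, for a known integer $e$. This can be removed by (T2), since $|e|M\le Me^2$ is a majorant of $eG_j$. Do this for each $j$, and then remove $G+c$ by (T2). Every track now carries the form of its assigned exit.

It remains to draw the tracks. There are $q=2k+2$ nested sweeps. Let $u_1,\dots,u_q$ be their counters, measured from their initial values and equal to zero before the sweep begins. If $B^*$ exceeds all their moduli, place the corresponding track in row
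$$2\sum_{l=1}^q u_l\,(2B^*+1)^{q-l}.$$
Distinct tracks are then at least two rows apart.

At each stage, all tracks must move vertically by the same amount, because the terms of $Z_j$ do not depend on the counters. They do so along parallel staircases, alternating vertical and horizontal unit steps, padded horizontally to a fixed length. These staircases are disjoint. The stage, the counters and the form at any lattice point are computable from its coordinates.

At the end, all tracks with $t_0<0$ lie below all the others. Two disjoint vertical tracks collect them and lead to the exits. For the rank, take a large multiple of the number of remaining columns, plus the number of vertical steps remaining in the current column. $\square$

**Lemma 4.5.** *There is a computable family of tracks in a box of $\mathbb Z^2$, containing the origin, in which every step decreases the value by at least one. Every point without a successor yields a solution of the given instance.*

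**Proof.** Start from the planar network of Lemma 4.3. At each nonterminal node $v$, reorder the pairs $(v_i,Q_i)$ so that the directions of the $v_i$ appear clockwise. Let $\Lambda$ exceed twelve times a common majorant of the $Q_i$, and set
$$\Psi_{v,i}=\Lambda\Phi_v+Q_1+\dots+Q_{i-1}.$$
By (4.2), $\Psi_{v,r+1}=\Psi_{v,1}$.

Replace $v$ by a large square containing a clockwise ring of $r$ rectangles. The entrance of rectangle $i$ carries $\Psi_{v,i}$. Its exit 0 leads to the next entrance on the ring, and its exit 1 leads outwards to the square of $v_i$.

Outgoing tracks towards the same neighbour are consecutive, and we merge them. On each side of the square, place the incoming track before the outgoing one in clockwise order, and merge it into the ring there. This convention matches across adjacent squares and creates no crossing. A terminal node is replaced by one point carrying $\Psi_{v,1}=\Lambda\Phi_v$, to which all incoming tracks lead. We count this point as an entrance.

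There are only finitely many such plane patterns. Each can be drawn in a square whose side is a bounded multiple of the size of the rectangles.

The two exits of rectangle $i$ lead to entrances carrying $\Psi_{v,i+1}$ and some $\Psi_{v_i,j}$. The pair
$$\big(\Psi_{v,i+1}-\Psi_{v,i},\ \Psi_{v_i,j}-\Psi_{v,i}\big)$$
is a dichotomy by (4.2) and (S). Lemma 4.4 therefore fills the rectangle. Each connecting track carries the form of the next entrance plus one, and drops this constant at its last step.

Let $\rho$ be the distance to the next entrance on connecting tracks. Inside rectangles, let $\rho$ be the rank of Lemma 4.4, shifted above all these distances, and let $\rho=0$ at terminal points. Then $0\le\rho<\Theta$ for a computable $\Theta$. Every step either decreases $\rho$ without increasing the value, or decreases the value by one. Replacing each form $\Phi$ by $\Theta\Phi+\rho$ makes every step strictly descending. Finally, translate a known point to the origin. $\square$

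### 4.4 The objective function

Differences of value are now computable along tracks. To make them computable in all directions, we switch off one term for each unit of distance from a track.

**Lemma 4.6.** *There is an integer function $G$ on a box $\Omega\subset\mathbb Z^2$ containing the origin, with a computable bound on $|G|$, such that:*

1. *differences of $G$ between lattice neighbours are computable;*
2. *$G$ is computable on the boundary of $\Omega$;*
3. *every point with no lower neighbour yields a solution of the given instance.*

**Proof.** Let $T(v,1),\dots,T(v,J)$ be the terms at a track point $v$ of Lemma 4.5, and let $B$ bound their moduli. Set $\lambda=2J+1$. Replace each point $v$ of the box by the *cell* $\lambda v+\{-J,\dots,J\}^2$, and let $\Omega$ be the union of these cells.

In the cell of a track point $v$, the *skeleton* consists of the centre and the straight segments from it towards the successor and the predecessors of $v$. Let $d(z)$ be the $\ell_1$-distance from $z$ to the skeleton of its cell. Let $\tau(z)$ be the distance to the centre on incoming segments, minus this distance on the outgoing segment, and zero elsewhere. Define
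$$G(z)=\lambda\sum_{d(z)<j\le J}T(v,j)+\lambda(B+1)\,d(z)+\tau(z).$$
In all other cells, let $G(z)=G_0+\|z\|_1$, where the computable constant $G_0$ exceeds all the values just defined.

Within a track cell, a unit move changes $d$ by at most one, and so adds or removes at most one term. On a side not reached by the skeleton, $d\ge J$, so the sum is empty and $G$ is computable. This proves property 2.

On a side reached by the skeleton, $\min[d,J]$ is the distance to the midpoint of that side. It is therefore the same for two neighbours facing each other across it. Their sums have the same range and differ in a bounded number of known terms. This proves property 1.

For property 3, a point outside the track cells descends by moving towards the origin. A point with $d>0$ descends by moving towards the skeleton, since this changes $G$ by at most $\lambda B+J-\lambda(B+1)<0$. Along the skeleton, $\tau$ decreases. On passing to the successor's cell, $G$ changes by at most $-\lambda+2J=-1$. Only the centres of cells without a successor remain. $\square$

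**Proof of Theorem 2.2, part 2.** Apply Lemma A.2 to $G$. It gives a valid instance of $\mathrm{OFFO}_2$ with the stated smoothness. Rounding any solution gives a point with no lower neighbour, and hence a solution of the original problem. For $n>2$, add $\frac12(x_3^2+\dots+x_n^2)$ to the objective. $\square$

## 5 Hardness for alternating quantifiers

A *tree of depth $d$* is a complete binary tree of height $dm$ whose leaves are labelled by a Boolean circuit. Its internal levels form $d$ layers of $m$ levels each. All nodes in one layer have the same gate, which is $\vee$, $\wedge$ or $\oplus$.

In the associated game, the Adversary announces a bit for each node queried. A violation is a wrong leaf, or a node whose bit differs from its gate applied to the bits of its children. An NP search problem *has depth $d$* if a polynomial-time Inspector, who builds such a tree from the instance, always finds a solution or a violation.

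Without parity gates, the tree is a quantified Boolean formula with $d$ blocks, and one more layer can select among all formulas of a given size. Up to presentation, these are the games through which [14] attaches search classes to the polynomial hierarchy. Those classes are shown there to be characterized by constant-depth Frege proofs.

**Theorem 5.1.** *For every fixed $d$, every search problem of depth $d$ belongs to MinCount, and hence reduces in polynomial time to $\mathrm{OFFO}_2$.*

The proof makes Toda's theorem [15] work with an untrusted oracle. Buss, Kołodziejczyk and Zdanowski [3] give a related formalization in bounded arithmetic. The coordinate-by-coordinate argument in the last step is in the spirit of [2].

**Proof.** Using cnt queries, we supply bits for the nodes of the tree so that each leaf condition and each gate condition is enforceable. Running the given Inspector on these bits then proves the theorem.

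*Step 1: expressions.* An *expression* is a formula of polynomial size built from computable integer functions of Boolean variables, using $+$, $\times$ and summation over a Boolean variable. An expression $e$ without free variables is the sum of a computable sequence $T_e$. For an atom, this sequence has one entry. Otherwise, set
$$T_{ee'}(u,u')=T_e(u)T_{e'}(u'),\qquad T_{\sum_be(b)}(b,u)=T_{e(b)}(u),$$
$$T_{e+e'}(u,u')=T_e(u)\mathbf 1_{u'=0}+\mathbf 1_{u=0}T_{e'}(u').$$

Write $\langle e\rangle=\langle T_e\rangle$. It is enforceable that these values are correct on atoms and respect the three operations. For instance, suppose that $\langle ee'\rangle\ne\langle e\rangle\langle e'\rangle$. Bisection on $u$ finds an index whose block has announced sum different from $T_e(u)\langle e'\rangle$. Bisection on $u'$ then finds a violation, as in Lemma 2.1. The same two bisections handle addition. Summation follows from (A2) and from the fact that two equal sequences can be forced to have equal announced sums.

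*Step 2: counting bits.* Let $[e]=\langle e\rangle\bmod2$. Negations and conjunctions of such bits are represented by $1+e$ and by products.

Suppose that $e(u)$ has $b$ free variables. Set $K=b+2$ and $A(t)=1-(1-t^K)^K$. Modulo $2^K$, $A(t)$ is $0$ for even $t$ and $1$ for odd $t$. Define the *announced number* of indices $u$ in a block with $[e(u)]=1$ to be the residue in $[0,2^K)$ of $\langle\sum_uA(e(u))\rangle$, the sum being taken over that block.

By Step 1, it is enforceable that these numbers are additive modulo $2^K$ and equal $[e(u)]$ on singletons. If one exceeds the cardinality of its block, the same holds for one half of the block, so bisection finds a violation. Additivity over the integers is therefore enforceable.

Two consequences follow by bisection. A linear inequality between bits that is enforceable for each $u$ is enforceable for their announced numbers. Also, if an announced number is zero, then $[e(u)]=0$ is enforceable for each $u$ in the block.

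*Step 3: one layer.* We work upwards from the leaves, where the circuit itself is an atom. Suppose that the nodes at the bottom of a layer have bits $[e(z,w)]$. Here $z$ specifies a node at the top of the layer and $w\in\{0,1\}^m$. A node within the layer is a pair $\zeta=(z,\pi)$, where $\pi$ is a prefix. Encode these pairs by strings of a fixed length, and put
$$a(\zeta,w)=\mathbf 1_{w\text{ extends }\pi}\;e(z,w),$$
with $a=0$ for unused codes.

For a parity layer, use the bit $[\sum_wa(\zeta,w)]$. Bisection on $w$ enforces the gate conditions.

Conjunction reduces to disjunction by negation. For disjunction, it suffices to construct an expression $o(\zeta)$ with the following two properties, each holding unless a violation is found.

(a) If $[o(\zeta)]=1$, the Inspector can find $w$ with $[a(\zeta,w)]=1$.

(b) If $[a(\zeta,w)]=1$ for a given $w$, then $[o(\zeta)]=1$.

Indeed, a witness for a node is a witness for one of its children, and a witness for a child is a witness for its parent.

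*Step 4: disjunction.* Let $\mathbb F$ be a field of characteristic two with $q$ elements, where $2m\le q\le4m$. For $r\in\mathbb F^m$, let $c_l(r,w)\in\{0,1\}$ be the coordinates of $\prod_i(1+r_i+w_i)$ in a basis of $\mathbb F$. Define $P_\zeta(r)\in\mathbb F$ to have coordinates
$$\Big[\sum_wc_l(r,w)\,a(\zeta,w)\Big].$$
Bisection on $w$ enforces that $P_\zeta$ is affine along any given coordinate line, and that $P_\zeta(w)=[a(\zeta,w)]$ at any given Boolean point. If $P_\zeta(r)\ne0$, bisection also finds $w$ with $[a(\zeta,w)]=1$.

We choose points of $\mathbb F^m$ successively. Call $(\zeta,w)$ *open* if $[a(\zeta,w)]=1$ and $P_\zeta$ vanishes at all points chosen so far. Let $U$ be the announced number of open pairs. To choose the next point $r$, let $N_i$ be the announced number of open pairs for which
$$P_\zeta(r_1,\dots,r_i,w_{i+1},\dots,w_m)\ne0.$$
We can enforce $N_0=U$.

An affine function that is nonzero somewhere has at most one zero. By Step 2, we can therefore enforce that the sum of $N_{i+1}$ over the $q$ choices of $r_{i+1}$ is at least $(q-1)N_i$. Taking the best choice each time gives
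$$N_m\ge(1-1/q)^mU\ge U/2.$$
We can also enforce that the new announced number of open pairs is $U-N_m$. This number is thus zero after polynomially many points.

Let $o(\zeta)$ represent the disjunction of all coordinates of $P_\zeta$ at the chosen points. Property (a) was noted above, and (b) holds because the announced number of open pairs is zero.

Each layer multiplies the size of the expressions by a polynomial. Since $d$ is fixed, the whole simulation takes polynomial time. $\square$

**Corollary 5.2.** *$\mathrm{OFFO}_2$ is hard for the classes PLS, PPA and PPP of [10, 13].*

**Proof.** For PLS, represent the potential as a count and ask for its minimizer. If this is not a local optimum, Lemma 2.1 and (A3) give a violation.

For PPA, counts modulo two satisfy the parity axioms that characterize this class [14, Theorem 4.1].

For PPP, consider a map from $2^m$ pigeons to $2^m-1$ holes. Lemma 2.1 enforces that the announced numbers of pigeons in intervals of holes are additive and have total $2^m$. Bisection finds a hole with announced number at least two. Bisection over the pigeons then finds two that occupy it. $\square$

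## 6 Conclusions

Under AS.1–AS.3, the search for a second-order point from derivatives alone takes polynomial time on the line and is MinCount-complete in every higher dimension. Supplying function values brings it into PLS. Thus, although these values are not needed for the evaluation bounds of [7], they change the complexity class of the problem unless all the classes of Section 5 are contained in PLS.

These are statements about reductions, and they give no unconditional lower bound on running time. We do not know whether the arg queries can be eliminated from the definition of MinCount. They are used in Section 3, but not in the proof of Theorem 5.1.

## References

[1] *The True Complexity of Gradient Descent.* arXiv:2612.45146.

[2] A. Atserias and I. Tzameret. Feasibly constructive proof of Schwartz–Zippel lemma and the complexity of finding hitting sets. *STOC*, 2025.

[3] S. Buss, L. Kołodziejczyk and K. Zdanowski. Collapsing modular counting in bounded arithmetic and constant depth propositional proofs. *Trans. Amer. Math. Soc.* 367, 2015.

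[4] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.

[5] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. arXiv:2011.01929.

[6] S. Gratton, S. Jerad and Ph. L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound. *SIAM J. Optim.* 33, 2023.

[7] S. Gratton and Ph. L. Toint. OFFO minimization algorithms for second-order optimality and their complexity. arXiv:2203.03351.

[8] D. Grigoriev, E. A. Hirsch and D. V. Pasechnik. Complexity of semialgebraic proofs. *Moscow Math. J.* 2, 2002.

[9] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[10] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *J. Comput. System Sci.* 37, 1988.

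[11] A. Kontogiannis, I. Panageas and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

[12] A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis and I. Panageas. The computational complexity of finding second-order stationary points. *ICML*, 2024.

[13] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.* 48, 1994.

[14] N. Thapen. How to fit large complexity classes into TFNP. arXiv:2412.09984.

[15] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 1991.

[16] H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.

## Appendix: technical lemmas

**Lemma A.1.** *Suppose that AS.1–AS.3 hold. Let $\varrho=2L+1$, $r=\epsilon/(2L)$ and $\gamma=Lr^3/24$. There is a computable $h>0$ with the following property. At every point of $\mathcal X=h\mathbb Z^n\cap\{\|x\|\le\varrho\}$ where (2.1) fails, one can compute $s$ such that $\|s\|\le r$, $x+s\in\mathcal X$, and*
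$$m(\alpha)=\alpha\,g(x)^Ts+\tfrac12\alpha^2s^TH(x)s+\tfrac16L\alpha^3r^3$$
*satisfies $m(1)\le-\gamma$ and (3.1).*

**Proof.** We choose a rational direction $d$ with $\frac12\le\|d\|\le1$.

If $\|x\|>2L$, take a positive multiple of $-x$. AS.3 gives $g^Td\le-\|x\|/4\le-\epsilon/2$. Otherwise, if $\|g\|>\epsilon$, take a positive multiple of $-g$, so that again $g^Td\le-\epsilon/2$. In both cases, $s=rd$ gives
$$m(1)\le-Lr^2+\tfrac12Lr^2+\tfrac16Lr^3\le-2\gamma.$$

In the remaining case, $H+\epsilon I$ is not positive semidefinite. Symmetric Gaussian elimination, scaling and a choice of sign give $d$ with $d^THd\le-\epsilon/4$ and $g^Td\le0$. Then $s=rd$ gives $m(1)\le-\frac14Lr^3+\frac16Lr^3=-2\gamma$.

Round each coordinate of $rd$ towards zero to a multiple of $h$. This changes $m(1)$ by at most $nh(\|g(0)\|_1+L\varrho+L)$, which is at most $\gamma$ for a computable $h$. In the first case $\|x+s\|\le\|x\|$, and in the others $\|x+s\|\le2L+r$. Hence $x+s\in\mathcal X$.

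Finally, AS.2 gives $\frac{d}{d\alpha}f(x+\alpha s)\le m'(\alpha)$, which implies (3.1). $\square$

**Lemma A.2.** *Fix $p\ge2$. Let $G$ be an integer function on a lattice box $\Omega\subset[-D,D]^2$ containing the origin, with $|G|\le B$, and with properties 1 and 2 of Lemma 4.6. There is $f\in C^{p+1}(\mathbb R^2)$, satisfying AS.1–AS.3 for a computable $L$, whose derivatives of orders $1,\dots,p$ are exactly computable at rational points. Every $x$ satisfying (2.1) with $\epsilon=1/20$ is within $1/5$ of a point of $\Omega$ with no lower neighbour.*

**Proof.** *The pieces.* Let $s(z)$ be the first lower neighbour of $z$ in a fixed order, or $z$ itself if there is none. With $K=2B+4+(D+2)^2$, define
$$\varphi_z(x)=G(z)+\tfrac14\|x-s(z)\|^2+K\sum_{i=1}^2(|x_i-z_i|-1)_+^{p+2},\qquad\varphi_*(x)=B+3+\tfrac12\|x\|^2.$$
These functions are $\frac12$-strongly convex, with minimizers $s(z)$ and $0$. They satisfy
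$$\varphi_z(x)\le\varphi_*(x)-1\ \text{ if }\|x-z\|_\infty\le1,\qquad \varphi_z(x)\ge\varphi_*(x)+1\ \text{ if }\|x-z\|_\infty\ge2. \tag{A.1}$$
For the second inequality, put $t=\|x-z\|_\infty-1\ge1$. Then $\varphi_z(x)\ge Kt^2-B$ and $\frac12\|x\|^2\le(D+2)^2t^2$.

*A smooth minimum.* Let $W$ be the distribution function of the probability density proportional to $(\frac14-t^2)_+^{p+1}$. This density increases on $[-\frac12,0]$, so $W\le W'$ there. By symmetry, $W(1-W)\le W'$ everywhere. Set
$$\eta=\frac1{1000K(p+2)^2},\qquad\mu(a,b)=b-\eta\int_{-\infty}^{(b-a)/\eta}W(t)\,dt .$$
Then $\min[a,b]-\eta/2\le\mu(a,b)\le\min[a,b]$, with equality on the right when $|a-b|\ge\eta/2$. Adding a constant to both arguments adds it to $\mu$. The partial derivatives are $w=W((b-a)/\eta)$ and $1-w$. An argument with positive partial derivative is at most $\mu(a,b)+\eta$.

Starting from $\varphi_*$, take the $\mu$-minimum with each $\varphi_z$ in lexicographic order, and call the result $f$. By (A.1), only the at most 16 points $z$ with $\|x-z\|_\infty<2$ affect $f$ near $x$.

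Call the partial derivative of this iterated minimum with respect to a piece its *weight*. The weights are nonnegative and sum to one. Following a piece through the successive minima shows that
$$\varphi(x)\le f(x)+16\eta\quad\text{for every piece $\varphi$ of positive weight at }x. \tag{A.2}$$

*The assumptions.* The function $f$ is of class $C^{p+1}$, and equals $\varphi_*$ outside $[-D-2,D+2]^2$. Inside that square, it is locally obtained by at most 16 applications of $\mu$. The chain rule gives computable bounds on its derivatives of orders one to three there. Hence AS.1–AS.3 hold for a computable $L$.

*Computing the derivatives.* Suppose that some $z\in\Omega$ satisfies $\|x-z\|_\infty\le1$. By (A.1) and (A.2), $\varphi_*$ has zero weight near $x$, and this remains true if it is increased. It may therefore be omitted. The derivatives of the iterated minimum of the remaining pieces depend only on differences of $G$ within a $4\times4$ box, and these are computable.

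If there is no such $z$, all relevant points lie on the boundary of $\Omega$, where $G$ is computable. In both cases, only a constant number of piecewise polynomial operations with rational coefficients is needed.

*Second-order points.* Define $\mathcal H[u]=\|\nabla u\|^2-\eta\operatorname{tr}\nabla^2u$. Direct differentiation gives
$$\mathcal H[\mu(a,b)]=w\,\mathcal H[a]+(1-w)\,\mathcal H[b]+\big(W'-w(1-w)\big)\|\nabla a-\nabla b\|^2,$$
where $W'$ is evaluated at $(b-a)/\eta$. The last term is nonnegative. Thus some piece $\varphi$ of positive weight satisfies $\mathcal H[\varphi](x)\le\mathcal H[f](x)$.

If (2.1) holds with $\epsilon=1/20$, then $\mathcal H[f](x)\le\epsilon^2+2\eta\epsilon\le0.003$. Every relevant piece has $\operatorname{tr}\nabla^2\varphi(x)\le3K(p+2)^2$. Hence $\|\nabla\varphi(x)\|^2\le0.006$, and strong convexity places $x$ within $1/5$ of the minimizer of $\varphi$.

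This piece is not $\varphi_*$, by (A.2) and the first inequality of (A.1) with $z=0$. It is therefore some $\varphi_z$. If $z'=s(z)\ne z$, then
$$f(x)\le\varphi_{z'}(x)\le G(z)-1+\tfrac14\big(\tfrac65\big)^2\le\varphi_z(x)-0.64,$$
which contradicts (A.2). Thus $s(z)=z$ and $\|x-z\|\le1/5$. $\square$
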